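# The mixture of experts inside an MLP: an exact law for dictionary-sparse inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

The secret mixture of experts hypothesis says that a dense MLP layer is close to a sparsely-activating Mixture of Experts (MoE). The proposed reason is that the layer's inputs are sparse in a dictionary. That implication was known for linear maps and for polynomials with low-rank feature interactions.

We prove it for every MLP with bounded operator norms when the active features are independent. If $k$ out of $m$ features are active, error $\epsilon$ is reached by $m^{O(\epsilon^{-2/3})}$ single-neuron experts, of which $k^{O(\epsilon^{-2/3})}$ are active, whatever the width and dimension. The exponent is optimal.

Our main result gives the best achievable error exactly for a random dictionary. Among students with $M$ neurons, $s$ of them active, and no large cancellations, the optimal error is asymptotically the Hermite tail of the teacher above degree $\min\{\log M/\log m,\ \log s/\log k\}$. This holds for every Lipschitz teacher and allows every router. It also holds simultaneously for all bounded MLPs of width $o(m)$, so the teacher may be trained on the data.

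## 1 Introduction

Boix-Adsera [BA25] found that the MLP layers of pretrained language models can be distilled into MoE layers with far fewer active neurons. The effect disappears when the activations are replaced by Gaussian vectors with the same mean and covariance. The proposed explanation is that real activations are sparse combinations of dictionary features [B+23].

The theory behind this explanation assigns one expert to each feature. It covers linear teachers and homogeneous polynomials whose feature interactions have low rank. It does not cover a ReLU or GELU layer, in which any number of features can interact. There was also no lower bound on dictionary-sparse data to say what a better MoE could achieve.

> *How much of an arbitrary dense layer can a sparse mixture of experts capture on dictionary-sparse inputs, and how many total and active neurons does this take?*

**Our contributions.** We answer this question in terms of the order of interaction between features.

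1. **Every MLP on independent sparse features is close to an MoE.** Use one single-neuron expert for each set of $p$ features. For any dictionary and any ReLU, GELU or SiLU layer with bounded operator norms, the error is $O(p^{-3/2})$. For any Lipschitz map it is $O(1/p)$ (Theorem 3.1). Both rates are optimal (Corollary 4.3). If the dictionary is incoherent, the gate is a low-rank linear top-$K$ router. A slower rate holds for weakly correlated features (Theorem B.1).

2. **An exact law for the best student.** Take a random dictionary in $\mathbb R^d$ and any 1-Lipschitz teacher $f$. Consider students with $M$ total neurons and $s\le d^{1-\Omega(1)}$ active neurons, subject to a mild bound on the size of the neurons' outputs. Theorem 4.2 shows that
$$
\text{optimal error}=W_{>p}(f)+o(1),\qquad p=\Big\lfloor\min\Big\{\frac{\log M}{\log m},\frac{\log s}{\log k}\Big\}\Big\rfloor .
$$
Here $W_{>p}(f)$ is the squared distance from $f$ to the polynomials of degree $p$ under Gaussian inputs. So the construction in item 1 is asymptotically optimal for each individual teacher. It cannot be improved by another router, another activation, a shared expert or wider experts.

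Section 2 sets up the models. Section 3 proves the universal upper bound, and Section 4 presents the exact law and its consequences. Sections 5 and 6 discuss limitations and related work. The exact law is proved in Appendix A, and Appendix B treats correlated features.

## 2 Preliminaries

Vectors and tensors carry the Euclidean (Frobenius) norm $\|\cdot\|$. For a random vector $F$, write $\|F\|_{L^2}^2=\mathbb E\|F\|^2$ and $\operatorname{Var}(F)=\|F-\mathbb EF\|_{L^2}^2$. The *error* of $\phi$ for a teacher $f$ is $\mathbb E\|f(x)-\phi(x)\|^2$.

### 2.1 Teachers and students

An MLP is a map $x\mapsto A\sigma(Bx+b)$. An MoE is a sum $\sum_e g(x)_ef_e(x)$, where the experts $f_e$ are MLPs and $g(x)$ has at most $K$ nonzero entries. The gate is *hard* if it puts weight $1/K$ on each of $K$ experts. A hard gate is *linear* if these experts are the top $K$ coordinates of $Rx$ for a fixed matrix $R$. These are the definitions of [BA25], with biases added.

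Our lower bounds apply to a larger class.

**Definition 2.1 (Student).** An *$(M,s)$-student* is a function
$$\phi(x)=\sum_{e=1}^Mc_e(x)\,u_e,$$
where the $u_e$ are unit vectors and the $c_e$ are arbitrary real functions, at most $s$ of which are nonzero at each $x$. Its *energy* is $\mathbb E\sum_ec_e(x)^2$.

Every MoE with $M$ total and $s$ active neurons is such a student, with $u_e$ the output direction of neuron $e$. The energy adds up the squared contributions of the individual neurons, so bounding it excludes large cancellations between them. For scale, a bias-free ReLU MLP with $\|A\|_{\rm op},\|B\|_{\rm op}\le1$ has energy at most $\mathbb E\|x\|^2$.

### 2.2 Dictionary-sparse inputs

Let $v_1,\dots,v_m\in\mathbb R^d$. Our inputs are $x=x_S=\sum_{i\in S}v_i$, for a random $k$-subset $S\subseteq[m]$. Coefficients are absorbed into the dictionary, so a direction is listed once for each value of its coefficient.

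**Definition 2.2 (Independent features).** The distribution is *$(m,k)$-independent* if $[m]$ is split into $k$ groups and $S$ contains one element of each group, chosen independently across groups. The vectors and the laws within the groups are arbitrary.

A *table of order $p$* is a function $P(S)=\sum_{T\subseteq S,\,|T|=p}u_T$, for arbitrary vectors $u_T$. The dictionary is *$p$-incoherent* if
$$|k\langle v_i,v_j\rangle-\mathbf 1_{i=j}|\le\frac1{8pk}$$
for all $i,j$, except for pairs $v_j=-v_i$ that are never active together.

**Lemma 2.3 (Tables are MoEs).** *For any teacher $f$ and any table $P$ of order $p$, there is a hard-gated MoE with $\binom mp$ single-neuron experts, $\binom kp$ of them active, and error at most $\mathbb E\|f(x_S)-P(S)\|^2$. If the dictionary is $p$-incoherent, the gate can be linear of rank $O(p^2k^2\log m)$.*

*Proof.* Expert $T$ outputs the constant $\binom kpu_T$. It does so with zero input weights and a bias at which $\sigma\ne0$. On input $x$, activate the $p$-subsets of a $k$-set $S'$ that minimizes $\|f(x)-P(S')\|$. When $x$ determines $S$, we simply use $S'=S$.

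In the incoherent case, the Johnson–Lindenstrauss lemma gives a matrix $\Pi$ with $O(p^2k^2\log m)$ rows that preserves every $k\langle v_i,v_j\rangle$ to within $1/(8pk)$. Put $r_i=k\Pi^\top\Pi v_i$. Then $\langle r_i,x_S\rangle$ is within $1/(4p)$ of $1$ if $i\in S$, and is at most $1/(4p)$ otherwise. Give expert $T$ the routing vector $\sum_{i\in T}r_i$. Its score is at least $p-1/4$ if $T\subseteq S$, and at most $p-3/4$ otherwise. ∎

### 2.3 The Efron–Stein decomposition

Let $F$ be a square-integrable function of $k$ independent variables, and let $\mathbb E_j$ average over the $j$th variable. For $U\subseteq[k]$, set
$$F_U=\prod_{j\in U}(I-\mathbb E_j)\prod_{j\notin U}\mathbb E_j\,F.$$
The components $F_U$ are orthogonal and sum to $F$ [OD14, Chapter 8]. Each depends only on the variables in $U$, and has mean zero in each of them. If $F^{(j)}$ is obtained by resampling variable $j$, then
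$$\sum_{U\ni j}\|F_U\|_{L^2}^2=\tfrac12\|F-F^{(j)}\|_{L^2}^2.\tag{2.1}$$

For independent features, the truncation $\sum_{|U|\le p}F_U$ is the table of order $p$ closest to $F$. Its entries are as follows. If $T$ has one element in each group of a $p$-set $J\subseteq[k]$, take $u_T=\sum_{U\subseteq J}F_U/\binom{k-|U|}{p-|U|}$, evaluated at $T$. By orthogonality,
$$\mathbb E\sum_{T\subseteq S,\,|T|=p}\|u_T\|^2=\sum_{|U|\le p}\frac{\|F_U\|_{L^2}^2}{\binom{k-|U|}{p-|U|}}\le\|F\|_{L^2}^2.\tag{2.2}$$

## 3 Every MLP on independent sparse features is close to an MoE

Write $\|\sigma'\|_{\rm TV}$ for the total variation of the derivative of a Lipschitz activation. It equals $1$ for ReLU and is finite for GELU and SiLU.

**Theorem 3.1 (Universal approximation by sparse MoEs).** *Let the input distribution be $(m,k)$-independent, and let $1\le p\le k$. For every teacher $f$ there is a hard-gated MoE with $\binom mp$ single-neuron experts, $\binom kp$ of them active, whose error is at most*

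*(a) $L^2\operatorname{Var}(x)/(p+1)$, if $f$ is $L$-Lipschitz;*

*(b) $\|\sigma'\|_{\rm TV}^2\|A\|_{\rm op}^2\|B\|_{\rm op}^2\operatorname{Var}(x)\,p^{-3/2}$, if $f(x)=A\sigma(Bx+b)$, with any width and any biases.*

*If the dictionary is $p$-incoherent, the gate can be linear of rank $O(p^2k^2\log m)$.*

Part (b) uses Peres's theorem on threshold functions [Per04], in the form for product spaces due to [BOW10]. We include its short proof.

**Lemma 3.2.** *Let $Y_1,\dots,Y_n$ be independent real variables and let $G=\mathbf 1[\sum_jY_j>t]$. Then $\sum_{|U|\ge p}\|G_U\|_{L^2}^2\le p^{-1/2}$.*

*Proof.* Draw two independent copies of each variable, and put each index independently into one of $p$ uniformly random bins. Let $\omega\in\{0,1\}^p$ specify which copy each bin uses. Given the copies and the bins, $G$ is a linear threshold function of $\omega$, so its total influence is at most $\sqrt p$. Flipping a random bit of a uniform $\omega$ therefore changes $G$ with probability at most $p^{-1/2}$.

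Unconditionally, this flip resamples each variable independently with probability $1/p$. Hence
$$p^{-1/2}\ge2\sum_U\big(1-(1-1/p)^{|U|}\big)\|G_U\|_{L^2}^2\ge\sum_{|U|\ge p}\|G_U\|_{L^2}^2.\qquad∎$$

*Proof of Theorem 3.1.* Write $x=x_1+\dots+x_k$, with one independent term per group. For a function $F$ of the groups, let $\tau(F)=\sum_{|U|>p}\|F_U\|_{L^2}^2$. By Lemma 2.3 it suffices to bound $\tau(f(x))$.

For (a), summing (2.1) over $j$ gives
$$(p+1)\,\tau(f(x))\le L^2\sum_j\operatorname{Var}(x_j)=L^2\operatorname{Var}(x).$$

For (b), first take $F=(Y-t)_+$, where $Y=\sum_jY_j$ and $Y_j$ depends only on group $j$. Changing $Y_j$ from $y'$ to $y$ changes $F$ by
$$\int_{y'}^{y}\mathbf 1\Big[\sum_{i\ne j}Y_i>t-u\Big]\,du.$$
View this as a function of the other groups, and project it onto their components of size at least $p$. By Lemma 3.2 and Minkowski's inequality, the projection has $L^2$ norm at most $|y-y'|\,p^{-1/4}$.

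This projection is exactly the change in $\sum_{|U|>p}F_U$. So (2.1) gives
$$\sum_{U\ni j,\ |U|>p}\|F_U\|_{L^2}^2\le p^{-1/2}\operatorname{Var}(Y_j).$$
Summing over $j$ yields $\tau(F)\le p^{-3/2}\operatorname{Var}(Y)$.

On a bounded interval, $\sigma(y)$ is an affine function plus $\int(y-t)_+\,d\sigma'(t)$. An affine function of $Y$ has no components of size above $1$. By Minkowski's inequality again,
$$\tau(\sigma(Y))\le\|\sigma'\|_{\rm TV}^2\,p^{-3/2}\operatorname{Var}(Y).$$
Apply this to each coordinate $Y$ of $Bx+b$ and sum. The variances add up to $\operatorname{Var}(Bx)\le\|B\|_{\rm op}^2\operatorname{Var}(x)$. The matrix $A$ commutes with the decomposition and costs a factor $\|A\|_{\rm op}^2$. ∎

**Remark 3.3 (On the size of the MoE).** When the norms and the variance are bounded, error $\epsilon$ requires $p=O(\epsilon^{-2/3})$. This exponent does not depend on $k$, $m$, the dimension or the width. For fixed $\epsilon$, the total size is polynomial in $m$ and the active size is polynomial in $k$ alone.

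**Remark 3.4 (On continuous coefficients and noise).** Suppose that the true input has root mean square distance $\delta$ from an $(m,k)$-independent one. With the minimizing gate of Lemma 2.3, the root mean square error for an $L$-Lipschitz teacher grows by at most $L\delta$.

This covers independent terms $z_jv_{i_j}$ with unit vectors and real coefficients $|z_j|\le1$. Split $[-1,1]$ into intervals of length at most $\delta/\sqrt k$, and replace $z_j$ by its conditional mean given $i_j$ and its interval. The rounding errors are independent and centered, and $m$ grows by a factor $\lceil2\sqrt k/\delta\rceil$.

Independence can also be weakened. Appendix B gives the formal version of the following statement.

**Informal Theorem 3.5 (Correlated features).** *Suppose that the dictionary is approximately orthogonal and the set of active features is $\eta$-spectrally independent. Then an MoE of the same size has error $O_\eta((\log p/p)^{1/(1+\eta)})$ for every 1-Lipschitz teacher.*

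## 4 On a random dictionary, the optimal error is a Hermite tail

The MoE above is wasteful on its face. It stores about $m^p$ vectors in $\mathbb R^d$, while the teacher may have only $O(d^2)$ parameters. A better student might share neurons between sets of features, or exploit the structure of the particular teacher. We show that neither helps.

### 4.1 The exact law

Let $V\in\mathbb R^{d\times m}$ have independent $N(0,1/d)$ entries. Assume that $k$ divides $m$, and split $[m]$ into $k$ equal groups. Independently in each group, set one uniformly random coordinate of $z\in\mathbb R^m$ to $\pm1/\sqrt k$ with a uniform sign. Set the other coordinates to zero. The input is
$$x=Vz.$$
Errors and energies are averages over $z$, with $V$ fixed. The distribution is $(2m,k)$-independent.

Let $\mathrm{OPT}_V(f)$ be the infimum of the error over all $(M,s)$-students of energy at most $\Gamma$. The student may depend on both $f$ and $V$. Define the Hermite tail
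$$W_{>p}(f)=\min_{\deg P\le p}\ \mathbb E_{y\sim N(0,I_d/d)}\|f(y)-P(y)\|^2 .$$

**Definition 4.1 (Admissible teachers).** For each $d$, let $\mathcal F_d$ be a family of 1-Lipschitz maps $f:\mathbb R^d\to\mathbb R^d$ with $\|f(0)\|\le1$. It is *admissible* if, for each fixed $\delta>0$, it contains a $\delta$-net of size $e^{o(md)}$ in the metric $\sup_x\|f(x)-f'(x)\|/(1+\|x\|)$.

Any single such map is admissible, whatever its depth or width. So is the family of *all* MLPs of width $d_{mlp}=o(m)$ with $\|A\|_{\rm op},\|B\|_{\rm op},\|b\|\le1$, for a given 1-Lipschitz activation with $\sigma(0)=0$. Indeed, the volume bound gives a net of size $(C/\delta)^{(2d+1)d_{mlp}}$.

**Theorem 4.2 (Exact law).** *Let $d\to\infty$ with*
$$m=d^{\mu+o(1)},\quad k=d^{\kappa+o(1)},\quad M=d^{\alpha+o(1)},\quad s=d^{\beta+o(1)},\quad 6\le\Gamma\le d^{o(1)},$$
*where $0<\kappa\le\mu$, $\alpha>0$ and $0<\beta<1$. Suppose that $\theta=\min\{\alpha/\mu,\beta/\kappa\}$ is not an integer, and let $p=\lfloor\theta\rfloor$.*

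*For every admissible family and every $\epsilon>0$, there is $c>0$ such that for all large $d$, with probability at least $1-e^{-cmd}$ over $V$,*
$$\big|\mathrm{OPT}_V(f)-W_{>p}(f)\big|\le\epsilon\qquad\text{for all }f\in\mathcal F_d .$$
*On the same event, the MoE built from the best table of order $p$ meets all three budgets and has error at most $W_{>p}(f)+\epsilon$.*

If $p\ge1$ and $\kappa<1/2$, then with probability $1-o(1)$ this MoE can be linearly routed, because the entries of $V^\top V-I$ are $O(\sqrt{\log m/d})$. The range $\beta<1$ cannot be extended, since $d$ active neurons with arbitrary coefficients represent any teacher.

*Proof sketch.* The full proof is in Appendix A. For the upper bound, the best polynomial of degree $p$ in $x$ is a table of order $p$.

For the lower bound, we show that no student correlates with the part $h$ of the teacher that involves at least $p+1$ features. A typical neuron is active on an $s/M$ fraction of the inputs. To be useful, its output direction must have correlation about $1/\sqrt s$ with $h$ on those inputs. So it suffices to show that *every* signed average of $h(Vz)$ over that many inputs has norm much smaller than $1/\sqrt s$.

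We split the dictionary into independent blocks and differentiate $h$ in one block at a time. Pisier's inequality and a chaining bound show that each step loses only a polylogarithmic factor and an additive term of about $d^{-1/2}$. After $p+1$ steps, the teacher and the dictionary can be removed. What remains is an average of tensor products $z_1\otimes\dots\otimes z_{p+1}$ of independent sparse vectors. Their covariance makes this average small when $M\ll m^{p+1}$. Hypercontractivity makes it small when $s\ll k^{p+1}$.

Finally, $\sqrt{\mathrm{OPT}_V(f)}$ concentrates at rate $e^{-\Omega(md)}$. This pays for a union bound over teachers. ∎

### 4.2 The universal rates cannot be improved

Consider the coordinatewise map $f(x)=\mathrm{ReLU}(x)$, which is the MLP with $A=B=I$. Its squared Hermite coefficient is $1/4$ in degree $1$ and vanishes in higher odd degrees. In even degree $q\ge2$ it is
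$$\frac{1}{2\pi(q-1)^2}\binom q{q/2}2^{-q}\asymp q^{-5/2}.$$
Hence $W_{>p}(f)\asymp p^{-3/2}$. The limiting fraction of variance left unexplained by the best student is as follows.

| Order $p$ allowed by the budgets | 0 | 1 | 2 or 3 | 4 or 5 |
|---|---|---|---|---|
| $W_{>p}/W_{>0}$ | 100% | 26.7% | 3.3% | 1.4% |

The next corollary needs no restriction on energy.

**Corollary 4.3 (Optimality of Theorem 3.1).** *There is a universal $c>0$ with the following property. For every $p\ge1$, there are $(m,k)$-independent distributions with $\operatorname{Var}(x)\le2$ and $m$ arbitrarily large, on which every student with at most $m^p$ neurons has error at least $cp^{-3/2}$ for $f=\mathrm{ReLU}$. The student may have any energy and any number of active neurons. The same holds with error $c/p$ for a suitable 1-Lipschitz teacher.*

*Proof.* Use the random model with $m=k^2$, $\mu=1/(p+1)$ and $M=s=\lceil m^{p+1/2}\rceil$. Then $\beta<1$ and $\theta=p+1/2$. The dictionary has $2m$ elements, and $M\ge(2m)^p$ for large $d$. With high probability $\mathbb E\|x\|^2\le2$.

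Any student with $M$ neurons does no better than the orthogonal projection of $f$ onto the span of its output directions. In an orthonormal basis, this projection is an $(M,M)$-student of energy at most $\mathbb E\|f(x)\|^2\le6$. By Theorem 4.2, its error is at least $W_{>p}(f)-o(1)$.

For the last claim, take $f(x)_i=\cos(\sqrt{2pd}\,x_i)/\sqrt{2pd}$. The Hermite expansion of the cosine gives
$$W_{>p}(f)=\frac1{2p}\,\mathbb P\big[\mathrm{Poisson}(2p)\text{ is even and exceeds }p\big]\ge\frac cp.\qquad∎$$

So the worst-case number of neurons needed for error $\epsilon$ is $m^{\Theta(\epsilon^{-2/3})}$ for MLPs and $m^{\Theta(1/\epsilon)}$ for Lipschitz maps.

**Remark 4.4 (One expert per feature captures only the affine part).** Let $\mu\ge1$. Suppose that there are $m$ experts of equal width, with $d^{1-\Omega(1)}$ active neurons and energy $d^{o(1)}$. Then $M\le m^{2-\Omega(1)}$, so the error is at least $W_{>1}(f)-o(1)$. In this regime, the construction of [BA25] cannot be extended to teachers that are far from affine.

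**Remark 4.5 (Recovering the two experimental controls).** Let $\mu>1$, so that the inputs have covariance $(1+o(1))I_d/d$. Both controls in [BA25] then fail to explain any variance, for every fixed 1-Lipschitz teacher.

A dense student of width $s$ has $M=s$, which gives $p=0$. By the projection argument above, its error is at least $W_{>0}(f)-o(1)$ at any energy.

On Gaussian inputs $N(0,I_d/d)$, any $(M,s)$-student takes values in one of at most $M^s$ subspaces. After adjoining $\mathbb Ef$, each has dimension at most $s+1$. The projection of $f-\mathbb Ef$ onto one of them has mean square at most $(s+1)/d$, by the Poincaré inequality. By Gaussian concentration, the largest projection has mean square $O(s\log M/d)=o(1)$. So the error is again at least $W_{>0}(f)-o(1)$.

## 5 Discussion

### 5.1 What distillation into an MoE finds

In the model of Section 4, the part of a dense layer that an MoE can capture consists of its low-order feature interactions. Each further order costs a factor of $m$ in total neurons and a factor of $k$ in active neurons. A surplus of one resource does not make up for a shortage of the other.

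Transcoders [DCN24] are students in the sense of Definition 2.1, and so are sparse autoencoders applied to the layer's output. The law therefore limits them too. One ReLU can turn exactly sparse inputs into outputs whose best sparse reconstruction error decays only like $(\log m/\log M)^{3/2}$. This is a provable source of persistent reconstruction error, although we do not claim that it accounts for the error measured in language models.

### 5.2 Limitations

The exact law is asymptotic. It assumes a random dictionary and equally frequent features with random signs. The upper bounds are non-asymptotic and need no randomness in the dictionary, but they do not cover arbitrary correlations between features. We do not know whether the energy bound can be removed from Theorem 4.2 in general, although Corollary 4.3 does not need it.

As in [BA25], the count of active neurons excludes the router. For our linear router, the active experts can be read off from the $m$ scores $\langle r_i,x\rangle$, without scoring every expert.

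## 6 Further related work

**Expressivity of MoE layers.** The closest work is [BA25]. Its construction has one expert per feature, and its lower bound concerns the identity map on Gaussian inputs. The separations of [BR25] compare MoEs of different granularity on Gaussian or uniform inputs. Other constructions use one expert per support set [CNT25] or per hash bucket [BDP+22], at a cost exponential in the sparsity or the intrinsic dimension. The Johnson–Lindenstrauss lemma was applied to routers in [WGB26]. The role of dimension about $k^2\log m$ in reading sparse features linearly is studied in [GKP26].

**Sparse autoencoders and superposition.** Models with independent sparse features go back to [E+22]. Random layers are known to represent conjunctions of such features [HMVC24]. Persistent autoencoder error is documented in [ERT24], and the survey [SLHH26] notes that fitted error floors are not proved lower bounds. The covering bounds of [DM26] address a different obstruction, namely multi-dimensional features.

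**Polynomial staircases and proof techniques.** A staircase indexed by polynomial degree appears for random features and kernel methods in [GMMM21]. There the features are chosen independently of the target, and the steps lie at powers of $d$. Here the whole student is optimized, and the steps lie at powers of $m$ and $k$. Our chaining lemma adapts the restricted isometry arguments of [RV08, KMR14]. Appendix B adapts the local-to-global argument of [KO20, AL20].

## Appendix A: Proof of Theorem 4.2

### A.1 Standard results

Here $g,g'$ are independent standard Gaussian vectors.

**(T1) Gaussian concentration** [LT91]. If $\Phi$ is real and $\lambda$-Lipschitz, then $\operatorname{Var}\Phi(g)\le\lambda^2$ and $\mathbb P[|\Phi(g)-\mathbb E\Phi(g)|>t]\le2e^{-t^2/2\lambda^2}$. In particular, for matrices $\Delta_1,\dots,\Delta_n$,
$$\big\|\max_a\|\Delta_ag\|\big\|_{L^2}\le\max_a\|\Delta_a\|+C\sqrt{\log 2n}\,\max_a\|\Delta_a\|_{\rm op}.$$

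**(T2) Pisier's inequality** [Pis86, Theorem 2.2]. If $\Phi$ is a smooth Lipschitz map between finite-dimensional spaces and $\Psi$ is convex, then
$$\mathbb E\Psi\big(\Phi(g)-\mathbb E\Phi(g)\big)\le\mathbb E\Psi\big(\tfrac\pi2D\Phi(g)g'\big).$$

**(T3) Matrix Khintchine inequality** [Tro15, Theorem 4.1.1]. For $D_1\times D_2$ matrices $X_1,\dots,X_t$ of operator norm at most $\lambda$, and independent uniform signs $\varepsilon_i$,
$$\mathbb E\Big\|\sum_i\varepsilon_iX_i\Big\|_{\rm op}\le\lambda\sqrt{2t\log(D_1+D_2)}.$$

**(T4) Hypercontractivity** [OD14, Chapter 9]. A polynomial $P$ of degree $\ell$ in independent uniform signs satisfies $\|P\|_{L^q}\le q^{\ell/2}\|P\|_{L^2}$ for $q\ge2$.

**(T5) Symmetrization and contraction** [LT91]. Let $Z_1,\dots,Z_n$ be i.i.d. unit vectors, and let $\psi$ be 2-Lipschitz on $[-1,1]$. Then
$$\mathbb E\sup_{\|u\|=1}\frac1n\sum_a\psi(\langle u,Z_a\rangle)\le\sup_{\|u\|=1}\mathbb E\psi(\langle u,Z_1\rangle)+\frac4{\sqrt n}.$$

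**(T6) Gaussian smoothing** [OD14, Chapter 11]. The operator $T_\rho\psi(y)=\mathbb E\psi(\rho y+\sqrt{1-\rho^2}g)$ multiplies the Hermite component of degree $q$ by $\rho^q$. For bounded vector-valued $\psi$ and $0<\rho<1$, differentiating the Gaussian density gives
$$\nabla^jT_\rho\psi(y)=\Big(\frac{\rho}{\sqrt{1-\rho^2}}\Big)^j\,\mathbb E\big[\psi(\rho y+\sqrt{1-\rho^2}g)\otimes\mathrm{He}_j(g)\big],$$
where $\mathrm{He}_j$ is the Hermite tensor. By Bessel's inequality, $\|\nabla^jT_\rho\psi(y)\|\le\sqrt{j!}\,(1-\rho^2)^{-j/2}\sup\|\psi\|$.

### A.2 Setup

Fix a 1-Lipschitz $f$ with $\|f(0)\|\le1$. Put $G=\sqrt d\,V$ and $F(y)=f(y/\sqrt d)$. Then $G$ is a standard Gaussian matrix, the teacher's output is $F(Gz)$, and $F$ is $d^{-1/2}$-Lipschitz.

Let $F=\sum_qF_q$ be the Hermite expansion, and put $W_q=\|F_q\|_{L^2}^2$. Then
$$W_{>p}(f)=\sum_{q>p}W_q,\qquad\sum_qqW_q=\mathbb E\|\nabla F\|^2\le1.\tag{A.1}$$

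Almost surely, $z\mapsto Vz$ is injective on the finite support of $z$. So we may regard students as functions of $z$. Let $\mathcal C$ be the set of such functions that meet the budgets $M,s,\Gamma$. This set does not depend on $G$.

Let $\ell=p+1$. Fix an integer $Q\ge\ell$ and a number $\rho\in(0,1)$. Below, $O(\cdot)$ hides constants that depend on $Q$, $\rho$ and the exponents, and $\tilde O(\cdot)$ also hides powers of $\log d$. Neither depends on $f$.

Split the $k$ groups into $Q$ blocks, as evenly as possible. Let block $j$ contain $\pi_jk$ groups, so that $1/(2Q)\le\pi_j\le2/Q$ for large $d$. Write
$$z=(\sqrt{\pi_1}z_1,\dots,\sqrt{\pi_Q}z_Q),\qquad G=[G_1\ \cdots\ G_Q],\qquad y_j=G_jz_j.$$
The $z_j$ are independent unit vectors, and $Gz=\sum_j\sqrt{\pi_j}\,y_j$. For each fixed $z$, the vectors $y_1,\dots,y_Q$ are independent standard Gaussians.

### A.3 A seminorm that controls all students

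Let $n=(Md)^2$ and $r=\sqrt{M/(ns)}$. Define
$$\mathcal W=\{w\in\mathbb R^n:\|w\|_1\le1,\ \|w\|_2\le r\}.$$
For a tuple $Y=(Y_a)_{a\le n}$ of vectors or tensors, set
$$N(Y)=\sup_{w\in\mathcal W}\Big\|\sum_aw_aY_a\Big\|.$$
Let $z^1,\dots,z^n$ be independent copies of $z$, independent of $G$.

**Lemma A.1.** *For every function $h$ of $z$ and every $\phi\in\mathcal C$,*
$$\mathbb E_z\langle\phi(z),h(z)\rangle\le2\sqrt{s\Gamma}\,\big\|N\big((h(z^a))_a\big)\big\|_{L^2}.$$

*Proof.* Put $w^e_a=c_e(z^a)/n$ and $\hat\Gamma=\frac1n\sum_{a,e}c_e(z^a)^2$. By homogeneity,
$$\frac1n\sum_a\langle\phi(z^a),h(z^a)\rangle=\sum_e\Big\langle u_e,\sum_aw_a^eh(z^a)\Big\rangle\le N\big((h(z^a))_a\big)\sum_e\Big(\|w^e\|_1+\frac{\|w^e\|_2}r\Big).$$
Sparsity and Cauchy–Schwarz give $\sum_e\|w^e\|_1\le(s\hat\Gamma)^{1/2}$. Also $\sum_e\|w^e\|_2\le(M\hat\Gamma/n)^{1/2}=r(s\hat\Gamma)^{1/2}$. Take expectations, and use Cauchy–Schwarz with $\mathbb E\hat\Gamma\le\Gamma$. ∎

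**Lemma A.2 (Chaining).** *Let $A_1,\dots,A_n$ be $D_1\times D_2$ matrices of operator norm at most $\lambda$. Put $L=\log(2n(D_1+D_2))$. Then, for a universal constant $C$,*
$$\big\|N\big((A_ag)_a\big)\big\|_{L^2}\le CL^2\Big(N\big((A_a)_a\big)+\lambda\Big).$$

*Proof.* Let $\mathcal K=\{\sum_aw_aA_a:w\in\mathcal W\}$ and $\nu=N((A_a)_a)$. Every $A\in\mathcal K$ has Frobenius norm at most $\nu$. We must bound $\sup_{A\in\mathcal K}\|Ag\|$.

We build nets by Maurey's method. Each $A\in\mathcal K$ is the mean of a random matrix with values in $\{0,\pm A_1,\dots,\pm A_n\}$. By symmetrization and (T3), some average of $t$ such matrices is within $C\lambda\sqrt{L/t}$ of $A$ in operator norm. There are at most $(2n+1)^t$ such averages. So for each $i\ge1$ there is a $2^{-i}\lambda$-net $\mathcal K_i\subseteq\mathcal K$ in operator norm, with $\log|\mathcal K_i|\le C4^iL^2$. Put $\mathcal K_0=\{0\}$.

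Let $A^{[i]}$ be a nearest point to $A$ in $\mathcal K_i$, and let $I=\lceil\log_2D_2\rceil\le CL$. Then
$$A=\sum_{i=1}^I\big(A^{[i]}-A^{[i-1]}\big)+\big(A-A^{[I]}\big).$$
The $i$th difference has Frobenius norm at most $2\nu$ and operator norm at most $3\cdot2^{-i}\lambda$. It takes at most $\exp(C4^iL^2)$ values. By (T1), it contributes at most $2\nu+CL\lambda$ to the $L^2$ norm of the supremum. The remainder contributes at most $2^{-I}\lambda\sqrt{D_2}\le\lambda$. Summing over $i$ proves the lemma. ∎

**Lemma A.3 (Sparse tensors).** *Let $Z_a=z_1^a\otimes\dots\otimes z_\ell^a$. Then*
$$\mathbb E\,N(Z)^2=\tilde O\Big(\min\Big\{\frac M{s\,m^\ell},\frac1{k^\ell}\Big\}+\frac1d\Big).$$

*Proof.* For $t\ge0$, let $\psi_t(y)=(|y|-t)_+^2$. For $w\in\mathcal W$ and a unit tensor $u$,
$$\sum_aw_a\langle u,Z_a\rangle\le t+r\Big(\sum_a\psi_t(\langle u,Z_a\rangle)\Big)^{1/2}.$$
By (T5) and the choice of $n$ and $r$,
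$$\mathbb EN(Z)^2\le2t^2+\frac{2M}s\sup_{\|u\|=1}\mathbb E\psi_t(\langle u,Z_1\rangle)+\frac8d.\tag{A.2}$$

First take $t=0$. The $z_j$ are independent and $\mathbb Ez_jz_j^\top=I/(\pi_jm)$. Hence $\mathbb E\langle u,Z_1\rangle^2=O(m^{-\ell})$, which gives the first bound.

For the second bound, condition on the support of $z^1$. Then $\langle u,Z_1\rangle$ is a multilinear polynomial of degree $\ell$ in the signs. Its $L^2$ norm is at most $\zeta=\prod_{j\le\ell}(\pi_jk)^{-1/2}$. Take $q=\log(Md)$ and $t=e\,q^{\ell/2}\zeta=\tilde O(k^{-\ell/2})$. By (T4) and Markov's inequality,
$$\mathbb P\big[|\langle u,Z_1\rangle|>t\big]\le e^{-q}=\frac1{Md}.$$
Since $\psi_t\le1$ on $[-1,1]$, the middle term of (A.2) is at most $2/d$. ∎

### A.4 No student correlates with a high-order interaction

Define
$$H(y_1,\dots,y_Q)=(T_\rho F)\Big(\sum_j\sqrt{\pi_j}\,y_j\Big).$$
Let $H=\sum_{U\subseteq[Q]}H_U$ be its Efron–Stein decomposition with respect to independent standard Gaussians $y_1,\dots,y_Q$. The following is the main step of the proof.

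**Proposition A.4.** *If $|U|\ge\ell$, then*
$$\mathbb E_G\sup_{\phi\in\mathcal C}\mathbb E_z\big\langle\phi(z),H_U(G_1z_1,\dots,G_Qz_Q)\big\rangle=\tilde O\left(\sqrt{\Gamma\Big(\min\Big\{\frac M{m^\ell},\frac s{k^\ell}\Big\}+\frac sd\Big)}\right).$$

*Proof.* Relabel the blocks so that $\{1,\dots,\ell\}\subseteq U$. For $0\le j\le\ell$, let
$$K_j=\nabla_{y_1}\cdots\nabla_{y_j}H_U,$$
which takes values in $(\mathbb R^d)^{\otimes(j+1)}$. We claim that for $j<\ell$:

1. $K_j$ has mean zero in $y_{j+1}$.
2. At every point, the derivative of $K_j$ with respect to $y_{j+1}$, in any unit direction $v$, has norm $O(d^{-1/2})$.

The first claim holds because $H_U$ has mean zero in $y_{j+1}$, and this average commutes with derivatives in the other variables.

For the second claim, start with $H$ in place of $H_U$. The derivative in question is then $\nabla^jT_\rho(\partial_vF)$, times a scalar in $[0,1]$. We have $\|\partial_vF\|\le d^{-1/2}$ almost everywhere, so (T6) gives the bound. Now $H_U$ is a signed sum of at most $2^Q$ partial averages of $H$. The corresponding derivative of each is either zero or an average of the derivative of $H$. This proves the claim.

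Summing the square of the second bound over an orthonormal basis of directions gives $\|K_\ell\|=O(1)$ everywhere.

*Differentiating one block.* Define tuples $Y^{(j)}$ by
$$Y^{(j)}_a=K_j(G_1z_1^a,\dots,G_Qz_Q^a)\otimes z_1^a\otimes\dots\otimes z_j^a.$$
Fix $j<\ell$. Condition on $z^1,\dots,z^n$ and on every block of $G$ except $G_{j+1}$. By the first claim, $Y^{(j)}$ has conditional mean zero. The derivative of $Y^{(j)}_a$ with respect to $G_{j+1}$ is the linear map
$$A_a:\ G'\longmapsto\big(\nabla_{y_{j+1}}K_j\cdot G'z_{j+1}^a\big)\otimes z_1^a\otimes\dots\otimes z_j^a.$$

By the second claim, $\|A_a\|_{\rm op}=O(d^{-1/2})$. The matrix entries of $A_a$ are the entries of $Y_a^{(j+1)}$, rearranged in a way that does not depend on $a$. Thus $N((A_a)_a)=N(Y^{(j+1)})$.

Apply (T2) with $\Psi=N^2$. Then apply Lemma A.2 to the independent Gaussian matrix $G'$, conditionally on everything else. All dimensions are polynomial in $d$, so averaging over the conditioning gives
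$$\|N(Y^{(j)})\|_{L^2}\le\tilde O(1)\Big(\|N(Y^{(j+1)})\|_{L^2}+d^{-1/2}\Big).\tag{A.3}$$

*Removing the teacher.* We have $Y_a^{(\ell)}=X_a\otimes Z_a$, with $\|X_a\|=O(1)$ and $Z_a$ as in Lemma A.3. The set $\mathcal W$ is closed under multiplying coordinates by numbers in $[-1,1]$. Hence, for $w\in\mathcal W$ and an independent standard Gaussian tensor $\xi$,
$$\Big\|\sum_aw_aX_a\otimes Z_a\Big\|^2=\mathbb E_\xi\Big\|\sum_aw_a\langle\xi,X_a\rangle Z_a\Big\|^2\le N(Z)^2\,\mathbb E_\xi\max_a\langle\xi,X_a\rangle^2=O(\log n)\,N(Z)^2.$$

Combining this with $\ell$ applications of (A.3) and Lemma A.3 gives
$$\mathbb EN(Y^{(0)})^2=\tilde O\Big(\min\Big\{\frac M{s\,m^\ell},\frac1{k^\ell}\Big\}+\frac1d\Big).$$
Apply Lemma A.1 for each fixed $G$, and average over $G$ using Jensen's inequality. ∎

### A.5 Completing the proof

Let $\Delta_f(G)$ be the distance in $L^2(z)$ from $z\mapsto F(Gz)$ to $\mathcal C$. Then $\mathrm{OPT}_V(f)=\Delta_f^2$ almost surely. Let $\Delta'_f(G)$ be the distance from the same function to the space of tables of order $p$.

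**Step 1: the upper bound.** The function $\sum_{q\le p}F_q(Gz)$ is a polynomial of degree at most $p$ in $z$. Each monomial involves at most $p$ groups, so this is a table of order $p$. For fixed $z$, the vector $Gz$ is standard Gaussian. Therefore
$$\mathbb E(\Delta'_f)^2\le W_{>p}(f).\tag{A.4}$$

Let $\mathcal E$ be the event $\|V\|^2\le2m$, which fails with probability $e^{-\Omega(md)}$. Since $\mathbb Ezz^\top=I/m$, on $\mathcal E$ we have $\mathbb E_z\|x\|^2\le2$ and $\mathbb E_z\|f(x)\|^2\le6$. By (2.2), the MoE of the best table then has energy at most $6$.

This MoE has at most $(2m)^p$ neurons, and at most $k^p$ are active. Since $p<\theta$, these numbers are at most $M$ and $s$ for large $d$. So on $\mathcal E$ the MoE meets the budgets, and $\Delta_f\le\Delta'_f$ for every $f$.

**Step 2: the lower bound.** Let $h=\sum_{|U|\ge\ell}H_U$, evaluated at $y_j=G_jz_j$. For every $\phi$ we have, pointwise,
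$$\|F-\phi\|^2\ge2\langle F,h\rangle-\|h\|^2-2\langle\phi,h\rangle.\tag{A.5}$$
Since $\ell>\theta$, either $\alpha<\ell\mu$ or $\beta<\ell\kappa$. Also $\beta<1$ and $\Gamma\le d^{o(1)}$. Proposition A.4 therefore gives
$$\mathbb E_G\sup_{\phi\in\mathcal C}\mathbb E_z\langle\phi,h\rangle=o(1).$$

We compute the mean of the other two terms of (A.5), using that $y_1,\dots,y_Q$ are independent standard Gaussians. Regard $F_q$ as a function of these vectors. By (T6), its conditional expectation given $(y_j)_{j\in U}$ has squared norm $(\sum_{j\in U}\pi_j)^qW_q$. Inclusion–exclusion gives
$$\|(F_q)_U\|_{L^2}^2=W_q\cdot\mathbb P[\text{the set of values of $q$ independent draws from $\pi$ is }U].$$
These components are orthogonal for distinct pairs $(q,U)$. Hence
$$\mathbb E\big[2\langle F,h\rangle-\|h\|^2\big]=\sum_{q\ge\ell}W_q\,(2\rho^q-\rho^{2q})\,\mathbb P[\text{$q$ draws take at least $\ell$ values}].$$

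The probability is at least $1-\ell^2/Q$, by considering only the first $\ell$ draws. Also $2\rho^q-\rho^{2q}\ge\rho^q\ge1-q(1-\rho)$. Both factors lie in $[0,1]$, so (A.1) and (A.5) give
$$\mathbb E\Delta_f^2\ge W_{>p}(f)-\frac{\ell^2}Q-(1-\rho)-o(1).$$
Since $Q$ and $\rho$ were arbitrary, it follows that, uniformly in $f$,
$$\mathbb E\Delta_f^2\ge W_{>p}(f)-o(1).\tag{A.6}$$

**Step 3: all teachers at once.** For any two matrices $G,\tilde G$,
$$\mathbb E_z\|F(Gz)-F(\tilde Gz)\|^2\le\frac{\|G-\tilde G\|^2}{md}.$$
Both $\Delta_f$ and $\Delta'_f$ are distances to sets that do not depend on $G$. They are therefore $(md)^{-1/2}$-Lipschitz in $G$.

Fix $\delta>0$. By (T1), (A.4) and (A.6), for large $d$ the inequalities
$$\Delta_f\ge\sqrt{W_{>p}(f)}-\delta,\qquad\Delta'_f\le\sqrt{W_{>p}(f)}+\delta$$
hold with probability at least $1-4e^{-md\delta^2/8}$. Take a union bound over a $\delta$-net of $\mathcal F_d$ of size $e^{o(md)}$, and intersect with $\mathcal E$.

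On $\mathcal E$, moving from $f$ to its net point changes $\Delta_f$ and $\Delta'_f$ by at most $3\delta$. It changes $\sqrt{W_{>p}(f)}$ by at most $2\delta$. So with probability $1-e^{-\Omega_\delta(md)}$, every $f\in\mathcal F_d$ satisfies
$$\sqrt{W_{>p}(f)}-6\delta\le\Delta_f\le\Delta'_f\le\sqrt{W_{>p}(f)}+6\delta.$$
Since $W_{>p}(f)\le1$, taking $\delta$ small in terms of $\epsilon$ proves Theorem 4.2. ∎

## Appendix B: Extension of the upper bound to correlated features

We use the following form of spectral independence [ALO20]. For an integer $\eta\ge0$, a random $k$-set $S$ is *$\eta$-spectrally independent* if, for all $w\in\mathbb R^m$ and all $T$ with $\mathbb P[T\subseteq S]>0$,
$$\operatorname{Var}\Big(\sum_{i\in S\setminus T}w_i\ \Big|\ T\subseteq S\Big)\le(1+\eta)\,\mathbb E\Big[\sum_{i\in S\setminus T}w_i^2\ \Big|\ T\subseteq S\Big].\tag{B.1}$$
Independent features satisfy this with $\eta=0$.

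**Theorem B.1.** *Let $S$ be $\eta$-spectrally independent. Suppose that $\|x_S-x_{S'}\|^2\le4|S\setminus S'|/k$ for all $S,S'$ in its support. Then, for every 1-Lipschitz $f$ and every $2\le p\le k$, there is a hard-gated MoE with $\binom mp$ single-neuron experts, $\binom kp$ of them active, and error $O_\eta((\log p/p)^{1/(1+\eta)})$.*

The distance condition holds whenever every $2k$ of the vectors $\sqrt k\,v_i$ have a Gram matrix of operator norm at most $2$.

*Proof.* Let $h$ be $f(x_S)$ minus its orthogonal projection onto the tables of order $p$. By Lemma 2.3 it suffices to bound $\|h\|_{L^2}^2$.

Reveal $S$ in uniformly random order, and let $S_j$ be the set of its first $j$ elements. Put $h_j=\mathbb E[h\mid S_j]$ and $a_j=\|h_j\|_{L^2}^2$. Orthogonality to tables gives $a_p=0$.

Fix $p<j<k$. Condition on $S_{j-1}=T$, and let $i,i'$ be the next two elements. Apply (B.1) to each coordinate of $w_i=h_j(T\cup\{i\})-h_{j-1}(T)$, and expand the square of the sum of its $k-j+1$ terms. Together with Cauchy–Schwarz, this gives
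$$\mathbb E\langle w_i,w_{i'}\rangle\le\gamma_j\,\mathbb E\|w_i\|^2,\qquad\gamma_j=\min\Big\{1,\frac\eta{k-j}\Big\}.$$

Now $\mathbb E[h_j\mid S_{j+1}]$ is the average of $h_j$ over the $j$-subsets of $S_{j+1}$. Expanding its square gives
$$\big\|\mathbb E[h_j\mid S_{j+1}]\big\|_{L^2}^2\le a_j-\frac j{j+1}(1-\gamma_j)(a_j-a_{j-1}).$$
Also $a_j=\mathbb E\langle\mathbb E[h_j\mid S_{j+1}],h_{j+1}\rangle$. By Cauchy–Schwarz and induction from $a_p=0$, for $p\le j<k$,
$$a_j\le(1-\delta_j)a_{j+1},\qquad\delta_j=\frac{p+1}{j+1}\prod_{i=p+1}^j(1-\gamma_i).$$

Let $\omega=((\eta+1)\log p/p)^{1/(\eta+1)}$, $t=\eta+\lceil\omega k\rceil$ and $J=\max\{p,k-t\}$. We claim that $a_J\le a_k/p$. This is immediate if $J=p$. Otherwise the product defining $\delta_j$ telescopes to $\binom{k-j-1}\eta/\binom{k-p-1}\eta$, and so
$$\sum_{j=k-t}^{k-1}\delta_j\ge\frac pk\cdot\frac{\binom t{\eta+1}}{\binom{k-1}\eta}\ge\frac p{\eta+1}\Big(\frac{t-\eta}k\Big)^{\eta+1}\ge\log p.$$
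This proves the claim.

Let $f_J=\mathbb E[f\mid S_J]$. Two conditionally independent copies of $S$ given $S_J$ differ in at most $t$ elements, so $\|f-f_J\|_{L^2}^2\le2t/k$. Similarly $\operatorname{Var}(f)\le2$. Therefore
$$a_k=\mathbb E\langle h,f-f_J\rangle+\mathbb E\langle h_J,f_J-\mathbb Ef\rangle\le\sqrt{a_k}\Big(\sqrt{2t/k}+\sqrt{2/p}\Big).$$
Since $t/k\le\omega+(\eta+1)/p$, the theorem follows. ∎

## References

[AL20] V. L. Alev and L. C. Lau. Improved analysis of higher order random walks and applications. STOC, 2020.

[ALO20] N. Anari, K. Liu and S. Oveis Gharan. Spectral independence in high-dimensional expanders and applications to the hardcore model. FOCS, 2020.

[B+23] T. Bricken et al. Towards monosemanticity: Decomposing language models with dictionary learning. Transformer Circuits Thread, 2023.

[BA25] E. Boix-Adsera. Secret mixtures of experts inside your LLM. arXiv:2512.18452.

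[BDP+22] C. Baykal, N. Dikkala, R. Panigrahy, C. Rashtchian and X. Wang. A theoretical view on sparsely activated networks. NeurIPS, 2022.

[BOW10] E. Blais, R. O'Donnell and K. Wimmer. Polynomial regression under arbitrary product distributions. Machine Learning 80, 2010.

[BR25] E. Boix-Adsera and P. Rigollet. The power of fine-grained experts: Granularity boosts expressivity in Mixture of Experts. arXiv:2505.06839.

[CNT25] M. Chaudhari, J. Nuer and R. Thorstenson. Sparsity and superposition in mixture of experts. arXiv:2510.23671.

[DCN24] J. Dunefsky, P. Chlenski and N. Nanda. Transcoders find interpretable LLM feature circuits. NeurIPS, 2024.

[DM26] S. A. Dalili and M. Mahdavi. Subspace-aware sparse autoencoders for effective mechanistic interpretability. arXiv:2606.06333.

[E+22] N. Elhage et al. Toy models of superposition. Transformer Circuits Thread, 2022.

[ERT24] J. Engels, L. Riggs and M. Tegmark. Decomposing the dark matter of sparse autoencoders. arXiv:2410.14670.

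[GKP26] N. Garg, J. Kleinberg and K. Peng. How many features can a language model store under the linear representation hypothesis? arXiv:2602.11246.

[GMMM21] B. Ghorbani, S. Mei, T. Misiakiewicz and A. Montanari. Linearized two-layers neural networks in high dimension. Annals of Statistics 49, 2021.

[HMVC24] K. Hänni, J. Mendel, D. Vaintrob and L. Chan. Mathematical models of computation in superposition. arXiv:2408.05451.

[KMR14] F. Krahmer, S. Mendelson and H. Rauhut. Suprema of chaos processes and the restricted isometry property. Comm. Pure Appl. Math. 67, 2014.

[KO20] T. Kaufman and I. Oppenheim. High order random walks: Beyond spectral gap. Combinatorica 40, 2020.

[LT91] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[OD14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[Per04] Y. Peres. Noise stability of weighted majority. arXiv:math/0412377.

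[Pis86] G. Pisier. Probabilistic methods in the geometry of Banach spaces. Lecture Notes in Mathematics 1206, Springer, 1986.

[RV08] M. Rudelson and R. Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. Comm. Pure Appl. Math. 61, 2008.

[SLHH26] D. Shi, X. Li, A. Han and J. M. Hernández-Lobato. Feature superposition in neural networks: From theory to practice. arXiv:2609.06862.

[Tro15] J. A. Tropp. An introduction to matrix concentration inequalities. Foundations and Trends in Machine Learning 8, 2015.

[WGB26] H. Wong, S. Goel and E. Boix-Adserà. MoRE: Scaling mixture of experts with hardware-aware low-rank routing. arXiv:2609.36301.
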